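# ORDER-FREE RECURSIVE ESTIMATION AND THE METHOD OF MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recursive estimator is called order-free if all orderings of a sample of size $n$ give estimates that agree to within $o_p(n^{-1/2})$. We consider independent sampling from a smooth $s$-parameter model with positive densities. We prove that a regular order-free estimator, computed deterministically in one pass with $\beta\log_2 n$ bits, is asymptotically no more precise than the optimal method of moments based on $m\le 2\beta$ fixed functions. Order-free efficiency with $O(\log n)$ bits is therefore possible only in curved exponential families.

If the log-likelihood ratios are bounded, and continuous in the supremum norm, the bound becomes $m+s\le 2\beta$. On a bounded convex parameter set this is attained, at almost every parameter value, for any suitably regular moments that identify the parameter. On such a set, in an identifiable model, $\beta=s$ suffices for full efficiency if the ordering is allowed to matter.

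AMS (MOS) Subject Classifications: 62F12, 62L12, 62B10.

Key Words: Incomplete data, recursive estimation, order dependence, method of moments, convolution theorem, memory.

## SIGNIFICANCE AND EXPLANATION

Recursive methods estimate parameters while reading the data once and remembering very little. With incomplete data they can be as accurate as maximum likelihood, but their answers depend on the order in which the records are read.

This paper shows that the defect cannot in general be repaired. In large samples, a procedure with a few registers whose answer does not depend on the ordering can do no better than to add up a few functions of the observations, chosen in advance. For a mixture of two Normal distributions, no fixed number of registers then gives full accuracy. For Normal data with missing values in every pattern, the number required is exponential in the number of variables.

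## 1. INTRODUCTION

Titterington (1982) proposed that parameters be estimated from incomplete data in a single sweep, each new observation being used to adjust the current estimate. Such recursions, including averaged versions of the online EM algorithm (Cappé and Moulines, 2009), can be asymptotically efficient. He drew attention to an objection, namely that the estimate depends on the ordering of the sample although the likelihood does not. He observed that the objection does not arise in exponential families, and that elsewhere the ordering has no asymptotic effect.

The latter is true of orderings chosen without reference to the data. It gives no protection when a file has been sorted by value or by pattern of missingness. We ask whether some better recursion could be efficient however the sample is arranged.

One real number can encode a whole sample, so memory will be measured by counting states. A *recursion* consists, for each $n$, of a set of $N_n$ states, an initial state $z_0$, and measurable rules

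$$z_{k+1}=G_k(z_k,y_{k+1}),\quad k=0,\ldots,n-1,\qquad T_n=G_n(z_n). \tag{1}$$

The rules may depend in any way on $n$, $k$ and the model. The *memory exponent* is

$$\beta=\liminf_{n\to\infty}\ \log N_n/\log n .$$

Thus $\beta$ is finite for any procedure with a fixed number of registers, each holding $O(\log n)$ binary digits. We call the recursion *order-free* at $\theta$ if, in $P_\theta$-probability,

$$\sqrt n\,\max_\pi\,\bigl|T_n(y_{\pi(1)},\ldots,y_{\pi(n)})-T_n(y_1,\ldots,y_n)\bigr|\to0, \tag{2}$$

the maximum being over all permutations. The intermediate states may depend on the ordering.

**Example 1.1. Bernoulli trials.** Counting the successes is order-free and efficient, with $\beta=1$.

**Example 1.2. Censored lifetimes.** For exponential lifetimes censored at a fixed time, one can accumulate the number of failures and the rounded total time on test. This gives $\beta=2$. We shall find that the least exponent for order-free efficiency, at almost all parameter values, is $3/2$.

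Both procedures add up fixed functions of the observations. Our main result is that, in regular models, no order-free recursion with finite $\beta$ can improve on procedures of that kind.

The classical statement of this type is the Darmois–Koopman–Pitman theorem (Koopman, 1936; Pitman, 1936), which assumes exact sufficiency and a smooth statistic. We assume neither. Liu and Ihler (2014) relate departure from an exponential family to a second-order loss in distributed estimation, whereas the loss found here is of first order.

There is also related work on data streams. Feldman et al. (2010) showed that exactly symmetric streaming computations can be carried out by merging summaries. Li, Nguyen and Woodruff (2014) reduced algorithms for streams of unrestricted length, with deletions, to linear sketches. Guha and McGregor (2009) separated random from adversarial order for quantiles.

Closest in technique are Braverman, Garg and Woodruff (2020), who proved that $\log n$ bits, up to a constant, are needed to follow a sum of coin tosses, and Wu, Wang and Deng (2026), who bounded the trace of the information that a finite-state recursion retains about a Normal mean. We borrow their idea of adding up information over time scales. The new features are a bound on a *dimension*, valid for all parameter values at once, and its exact constant.

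## 2. SOME BOUNDS FOR RECURSIVE PROCEDURES

Let $y_1,y_2,\ldots$ be independent with density $g(y|\theta)$ relative to a $\sigma$-finite measure, where $\theta\in\Theta\subset\mathbf R^s$. Write $S(y,\theta)$ for the score and $I(\theta)$ for the Fisher information. Functions of $y$ that agree almost everywhere are identified. Condition (C1) is assumed throughout.

**(C1) Smoothness.** $\Theta$ is open and connected. For each $y$, $g(y|\theta)$ is positive and continuously differentiable in $\theta$. The matrix $I(\theta)$ is finite, continuous and nonsingular.

This implies differentiability in quadratic mean, and continuity of $\theta\mapsto S\sqrt g$ in $L^2$ (van der Vaart, 1998, Lemma 7.6 and Proposition 2.29). Two further conditions are used only where stated.

**(C2) Compactness.** $\Theta$ is bounded and convex, (C1) holds on a neighbourhood of its closure $\bar\Theta$, and distinct points of $\bar\Theta$ give distinct distributions.

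**(C3) Boundedness.** $\sup_y|\log g(y|\theta')-\log g(y|\theta)|$ is finite for $\theta,\theta'\in\Theta$, and tends to zero as $\theta'\to\theta$.

As usual, $T_n$ is *regular* at $\theta$ if, for each $h$, the law of $\sqrt n(T_n-\theta)-h$ under $\theta+h/\sqrt n$ tends to a limit $L_\theta$ not depending on $h$. It is *efficient* at $\theta$ if also $L_\theta=N(0,I(\theta)^{-1})$.

A *space of $m$ moments* is a linear space $V$ spanned by linearly independent functions $1,t_1,\ldots,t_m$. Let $S_V$ be the componentwise projection of $S(\cdot,\theta)$ on $V\cap L^2(P_\theta)$, and put

$$J_V(\theta)=E_\theta\,S_VS_V^T .$$

If $t=(t_1,\ldots,t_m)^T$ has covariance matrix $W(\theta)$, and $D(\theta)=E_\theta\,tS^T$, then $J_V=D^TW^{-1}D$. This is the precision of the optimally weighted method of moments (Hansen, 1982).

**Theorem 1.** *Consider any recursion with $\beta<\infty$.*

*(a) There is a space $V$ of $m\le2\beta$ moments with the following property. At every $\theta$ at which $T_n$ is order-free and regular, $J_V(\theta)$ is nonsingular and*

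$$L_\theta=N\bigl(0,J_V(\theta)^{-1}\bigr)*H_\theta \tag{3}$$

*for some distribution $H_\theta$.*

*(b) Suppose also that (C3) holds, and that $T_n$ is order-free and $\sqrt n$-consistent at almost every $\theta$. Then $V$ can be chosen with $m+s\le2\beta$.*

The force of the theorem is that $V$ does not depend on $\theta$. The next result shows that the constant in (b) is exact.

**Theorem 2.** *Assume (C2), and let $V$ be a space of $m$ moments. Suppose that, on $\bar\Theta$, $E_\theta|t|^2$ is finite and continuous, $M(\theta)=E_\theta t$ is one-to-one, and $D(\theta)$ has rank $s$. Then there is a recursion with $N_n\le n^{(m+s)/2+o(1)}$ whose output is exactly symmetric in the observations and is regular, with limit $N(0,J_V(\theta)^{-1})$, at almost every $\theta$. With $n^{m+o(1)}$ states the same can be achieved at every $\theta$.*

For comparison we record a finite-state version of the familiar two-stage construction (compare Fabian, 1978).

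**Theorem 3.** *Under (C2) there is a recursion, not in general order-free, that has $N_n\le n^{s+o(1)}$ and is efficient at every $\theta$.*

Let $m^*$ be the dimension, modulo constants, of the span of the functions $\log\{g(\cdot|\theta)/g(\cdot|\theta')\}$. Then $m^*\ge s$. It is finite precisely when the model is a curved exponential family, and it equals $s$ precisely when the model is an open part of a full exponential family.

**Corollary.** *A recursion that is order-free and efficient at almost every $\theta$ has $\beta\ge m^*/2$. Under (C2) and (C3), with $m^*<\infty$, the least exponent of such a recursion is exactly*

$$\tfrac12(m^*+s).$$

Under (C2) and (C3), therefore, an order-free recursion can match Theorem 3, at almost every $\theta$, only in the full exponential families. Proofs are given in Section 4.

## 3. SOME EXAMPLES

In each example $\Theta$ is taken to satisfy (C2).

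**Example 3.1. Censored exponential.** Let $y$ be the lifetime truncated at $t_0$, and let $\delta$ indicate a failure. Then $\log g=-\delta\log\theta-y/\theta$. Condition (C3) holds, $s=1$ and $m^*=2$. The exact order-free exponent is $3/2$, while exponent $1$ is available otherwise.

**Example 3.2. Mixtures.** Let $g=\theta f_1+(1-\theta)f_2$, where $f_1\ne f_2$ are known. With $x=(f_1-f_2)/(f_1+f_2)$, the score is

$$2x/\{1+(2\theta-1)x\}.$$

Scores at distinct $\theta$ have distinct poles as functions of $x$, and a nonzero rational function has finitely many zeros. Hence $m^*=\infty$ unless $f_1/f_2$ takes essentially finitely many values. Apart from that case, no order-free recursion with $O(\log n)$ bits is efficient at almost all $\theta$.

The same conclusion holds for a mixture of two distinct Normals with all five parameters unknown, since that model contains one of the present type.

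**Example 3.3. Multivariate Normal with missing values.** Suppose that $x\sim N_p(0,\Sigma)$ and that only the coordinates in a set $O$ are recorded. The set $O$ is independent of $x$, and every nonempty pattern has known positive probability. Here $s=p(p+1)/2$, but

$$m^*=p(p+3)2^{p-3}+2^p-2 .$$

To see this, note that the log-likelihood ratios lie in the space of functions that equal a constant plus a quadratic form in $x_O$ on each pattern. This space has dimension $p(p+3)2^{p-3}+2^p-1$ and contains the constants. If the ratios did not span it, some nontrivial sum

$$\sum_O\bigl\{\operatorname{tr}(A_O\Sigma_{OO}^{-1})+a_O\log\det\Sigma_{OO}\bigr\},$$

with symmetric $A_O$, would be constant on $\Theta$. By analyticity it would be constant for all positive definite $\Sigma$.

Take a maximal $O$ with $(A_O,a_O)\neq0$, and put $\Sigma=\mathrm{Id}-(1-\epsilon)vv^T$, where $v$ is a unit vector with support exactly $O$. As $\epsilon\to0$ the sum is $v^TA_Ov/\epsilon+a_O\log\epsilon+O(1)$. Thus $a_O=0$ and $A_O=0$, a contradiction.

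For ten variables, efficiency is attainable with $\beta=55$, but order-free efficiency needs $\beta\ge8831$.

**Example 3.4. A loss that persists in high dimensions.** Let $g$ be the equal mixture of $N_p(\theta,\mathrm{Id})$ and $N_p(-\theta,\mathrm{Id})$, with $|\theta|<2$ and $\theta_1>1/p$. Theorem 3 gives efficiency with $\beta=p$.

In contrast, for every $K$ there is $\epsilon_K>0$ such that the following holds for all large $p$. If a recursion has $\beta\le p^K$ and is order-free and regular throughout $\Theta$, then at some unit vector $\theta$ its asymptotic variance in the direction $\theta$ is at least $1+\epsilon_K$ times the efficient variance.

For $|\theta|=1$ we have $g\ge e^{-1/2}\varphi$, where $\varphi$ is the standard Normal density. Also $\theta^TS=\psi(\theta^Ty)$, where $\psi(x)=x\tanh x-1$. Since $\psi$ is not a polynomial, it has a nonzero coefficient $a_k$ on the normalized Hermite polynomial $h_k$ for some $k>K$.

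Project $V\cap L^2(\varphi)$ on the Hermite polynomials of exact degree $k$, and let $\Pi$ be the orthogonal projection on the resulting space, which has dimension at most $m\le 2p^K$. Then

$$\theta^T(I-J_V)\theta\ge e^{-1/2}a_k^2\bigl\{1-\|\Pi h_k(\theta^T\cdot)\|_\varphi^2\bigr\}.$$

The inner product of $h_k(\theta^T\cdot)$ and $h_k(\theta'^T\cdot)$ is $(\theta^T\theta')^k$. For $\theta,\theta'$ independent and uniform on the sphere, the Cauchy–Schwarz inequality for traces gives

$$E\|\Pi h_k(\theta^T\cdot)\|_\varphi^2\le\{mE(\theta^T\theta')^{2k}\}^{1/2}\le\{m(2k-1)!!\,p^{-k}\}^{1/2}\to0 .$$

For large $p$, $\Theta$ contains at least a quarter of the sphere. Hence $\theta^T(I-J_V)\theta\ge\frac12e^{-1/2}a_k^2$ at some unit $\theta\in\Theta$. Finally, $\theta$ is an eigenvector of $I(\theta)$, with an eigenvalue not depending on $p$, and $\theta^TJ_V^{-1}\theta\ge1/\theta^TJ_V\theta$. The claim follows from (3).

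## 4. A CONNECTION WITH THE METHOD OF MOMENTS

The idea behind Theorem 1 is that an initial part of the sample can be arranged to look the same under several parameter values. While reading it, the recursion must keep a running total for each of them, and each linearly independent total costs $\frac12\log_2n$ bits.

A *probe* consists of

- a point $\theta$ at which the recursion is order-free;
- a Lipschitz function $F:\mathbf R^s\to[-1,1]$;
- distributions $Q_n=(1+n^{-1/2}f_n)P_\theta$, where the $f_n$ are uniformly bounded and $E_\theta f_n=0$.

Put $\xi_n=F(\sqrt n(T_n-\theta))$, and let $\phi_n$ be the average of $\xi_n$ over all orderings. The likelihood ratio of $Q_n^n$ to $P_\theta^n$ has bounded second moment, so (2) gives

$$E_{Q_n}\max_\pi|\xi_n(y_\pi)-\phi_n(y)|^2\to0 . \tag{4}$$

Under $Q_n^n$, the decomposition of Hoeffding (1948) is

$$\phi_n=E\phi_n+n^{-1/2}\sum_i u_n(y_i)+\rho_n,\qquad u_n(y)=\sqrt n\,\{E(\phi_n|y_1=y)-E\phi_n\}. \tag{5}$$

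Here $\rho_n$ is a sum of orthogonal terms, each depending on two or more observations and having conditional mean zero in each argument. Moreover $Eu_n^2+E\rho_n^2\le1$. Hence every subsequence of $u_n$ has a further subsequence converging weakly in $L^2(P_\theta)$, to a limit of norm at most one.

**Lemma.** *Suppose that, along some subsequence, $r$ probes satisfy $u_n^j\to u^j$ weakly in $L^2(P_{\theta^j})$, and that $1,u^1,\ldots,u^r$ are linearly independent. Then, along that subsequence, $\liminf\log N_n/\log n\ge r/2$. Under the hypotheses of Theorem 1(b), the bound is $(r+s)/2$.*

Proof: Write $u_n=(u_n^1,\ldots,u_n^r)^T$. The constants $C$ below do not depend on $n$, on the scale index $l$, or on the small number $c$.

*Step 1. A common beginning.* For the first assertion, let $\nu$ have density proportional to $\min_jg(y|\theta^j)$. For the second, let $\nu=P_{\theta_0}$ for any fixed $\theta_0\in\Theta$. In either case there is $A$ such that $2\nu\le AQ_n^j$ for all $j$ and all large $n$. Fix $0<c\le1/(16A)$.

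For the first assertion let $\vartheta$ be a constant, and put $\nu_\vartheta=\nu$. For the second, let $\vartheta$ be uniform on a ball about $\theta_0$ on which $|g(y|\vartheta)/g(y|\theta_0)-1|\le c$, and put

$$\nu_\vartheta=\nu+(P_\vartheta-\nu)/c .$$

In both cases $\nu_\vartheta$ is a probability distribution and $\nu_\vartheta\le2\nu$.

Let $\tau_1,\ldots,\tau_n$ be independent uniform *marks* on $(0,1)$, independent of $\vartheta$. In experiment $j$, given $\vartheta$ and the marks, the $y_i$ are independent with laws

$$\begin{cases}\nu_\vartheta,&\tau_i\le c,\\ \nu,&c<\tau_i\le2c,\\ (Q_n^j-c\nu_\vartheta-c\nu)/(1-2c),&\tau_i>2c.\end{cases}$$

Given $\vartheta$ alone, the $y_i$ are then a random sample from $Q_n^j$. Feed them to the recursion in increasing order of their marks.

Let $K_a$ be the number of marks not exceeding $a$, and let $Z_a$ be the state after those observations have been read. Let $\mathcal F_a$ be generated by $\vartheta$ and the triples $(i,\tau_i,y_i)$ with $\tau_i\le a$. The joint law of $\vartheta$, all the marks, and the observations with marks at most $2c$ is the same in every experiment.

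*Step 2. Two states determine a block total.* Write $\xi^j$ for $\xi_n^j$ computed from the sorted sample, and put $X_a^j=E^j(\xi^j|\mathcal F_a)$. Given $\mathcal F_a$, the unread pairs $(\tau_i,y_i)$ are independent, with a law depending only on $j$, $\vartheta$ and $a$. Therefore $X_a^j$ is a function of $(\vartheta,K_a,Z_a)$.

Write $\xi^j=\phi_n^j+\epsilon^j$ and expand $\phi_n^j$ by (5). The linear term contributes to $X_a^j$ the quantity

$$n^{-1/2}\sum_{\tau_i\le a}u_n^j(y_i),$$

plus a function of $\vartheta$, $a$ and $K_a$. We show that the other terms have small increments.

For $\rho_n^j$ we use the damping of higher-order terms under subsampling (compare Dembo, Kagan and Shepp, 2001). Fix $\vartheta$ and $j$. For a single pair $(\tau,y)$, let $\mathcal G_a$ reveal the pair if $\tau\le a$, and otherwise only that $\tau>a$. On the mean-zero functions in $L^2(Q_n^j)$ define a positive operator $B_a$ by

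$$\langle f,B_af\rangle=E\{E(f(y)|\mathcal G_a)\}^2 .$$

Let $a<b\le2c$. We have $E(f|\mathcal G_b)=f1\{\tau\le b\}+e_b1\{\tau>b\}$, where $e_b^2\le b\|f\|^2/(1-b)^2\le\|f\|^2$. This differs from a $\mathcal G_a$-measurable function by $(f-e_b)1\{a<\tau\le b\}$. Consequently

$$0\le\langle f,(B_b-B_a)f\rangle\le2(A+1)(b-a)\|f\|^2\le4A(b-a)\|f\|^2 .$$

Since $B_0=0$, we also have $\|B_a\|\le\|B_b\|\le8Ac\le\frac12$.

Given $\vartheta$, conditioning on $\mathcal F_a$ acts on each argument separately, and so preserves the orthogonality of the terms of $\rho_n^j$. A term $\omega$ of order $k\ge2$ has conditional expectation of squared norm $\langle\omega,B_a^{\otimes k}\omega\rangle$. Moreover

$$\|B_b^{\otimes k}-B_a^{\otimes k}\|\le k\|B_b\|^{k-1}\|B_b-B_a\|\le64A^2c(b-a).$$

Summing over the terms gives

$$E\{E^j(\rho_n^j|\mathcal F_b)-E^j(\rho_n^j|\mathcal F_a)\}^2\le64A^2c(b-a). \tag{6}$$

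For $\epsilon^j$, put $w(a)=\sum_jE\{E^j(\epsilon^j|\mathcal F_a)\}^2$. This function is nondecreasing, and by (4) it is bounded by some $\delta_n\to0$. The increments of the martingales $E^j(\epsilon^j|\mathcal F_a)$ over $(a,b]$ have total mean square $w(b)-w(a)$.

From now on let $b$ be uniform on $[3c/2,2c]$, independently of everything else. For $0<\Delta\le c/2$,

$$E\{w(b)-w(b-\Delta)\}\le2\delta_n\Delta/c\le c\Delta, \tag{7}$$

once $n$ exceeds a value not depending on $\Delta$.

Subtract the known terms from the vector $\sqrt n(X_b-X_{b-\Delta})$. By (6) and (7) we obtain a function $\hat U$ of $\vartheta$, $b$, the marks, $Z_{b-\Delta}$ and $Z_b$, such that

$$E\Bigl|\hat U-\sum_{b-\Delta<\tau_i\le b}u_n(y_i)\Bigr|^2\le Cnc\Delta . \tag{8}$$

*Step 3. The totals spread in all $r$ directions.* Let $\chi_n$ be the characteristic function of $u_n(y)$ under $\nu$. We claim that there is $\kappa>0$, not depending on $c$, such that for large $n$

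$$1-|\chi_n(v)|\ge\kappa|v|^2\qquad(|v|\le\kappa). \tag{9}$$

Put $d_n=u_n(y)-u_n(y')$, with $y,y'$ independent draws from $\nu$. The $d_n$ are bounded in $L^2$ and converge weakly. Since $\nu$ has a positive density, the components of the limit are linearly independent.

By weak lower semicontinuity of the $L^1$ norm and compactness of the sphere, there is $\kappa_0>0$ with $E|e^Td_n|\ge2\kappa_0$ for all unit $e$ and all large $n$. The $L^2$ bound then gives $R<\infty$ such that $E(|e^Td_n|;|d_n|\le R)\ge\kappa_0$. For $|v|\le1/R$ it follows that

$$1-|\chi_n(v)|^2=E(1-\cos v^Td_n)\ge\tfrac13\kappa_0^2|v|^2 ,$$

which proves (9).

*Step 4. Adding over scales.* Put $\Delta_l=c^l/2$ and $\sigma_l^2=n\Delta_{l+1}$. Consider those $l\ge1$ for which $\sigma_l^2\ge\log n$. Their number is $(1+o(1))\log n/\log(1/c)$.

Let $Y_l$ be the block of observations with marks in $(b-\Delta_l,b-\Delta_{l+1}]$, and let $n_l$ be its size. Let $U_l$ be the sum of $u_n-E_\nu u_n$ over this block. Let $\mathcal H_0$ be generated by $b$ and all the marks. For $l\ge1$, let $\mathcal H_l$ contain in addition $\vartheta$ and the observations with marks at most $b-\Delta_l$.

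Writing $\mathcal I$ for mutual information, we have by the chain rule

$$\log N_n\ge\mathcal I(Z_b;\vartheta\,|\,\mathcal H_0)+\sum_l\mathcal I(Z_b;Y_l\,|\,\mathcal H_l). \tag{10}$$

The centred total over $(b-\Delta_{l+1},b]$ has mean square at most $C\sigma_l^2$. Together with (8), this gives a function $\hat U_l$ of $Z_b$ and $\mathcal H_l$ satisfying

$$E|\hat U_l-U_l|^2\le C\sigma_l^2 .$$

We use the variational inequality $\mathcal I(Z;Y)\ge E\Psi(Z,Y)-\log Ee^{\Psi(Z,Y')}$, in which $Y'$ has the law of $Y$ and is independent of $Z$. Apply it conditionally on $\mathcal H_l$, with $\Psi=-|\hat U_l-U_l|^2/(2\sigma_l^2)$.

Given $\mathcal H_l$, the block is a sample from $\nu$. If $\zeta$ is standard Normal in $\mathbf R^r$, then for every $x$,

$$E\bigl(e^{-|U_l-x|^2/2\sigma_l^2}\,\big|\,\mathcal H_l\bigr)\le E_\zeta|\chi_n(\zeta/\sigma_l)|^{n_l},$$

because $e^{-|x|^2/2\sigma^2}=E_\zeta e^{i\zeta^Tx/\sigma}$. The size $n_l$ is binomial, with mean $\sigma_l^2(1-c)/c\ge\sigma_l^2/(2c)$. By (9), the expectation of the right side is at most

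$$E_\zeta e^{-\kappa|\zeta|^2/2c}+P(|\zeta|>\kappa\sigma_l)\le(c/\kappa)^{r/2}+o(1),$$

uniformly in $l$. Jensen's inequality now yields, for large $n$,

$$\mathcal I(Z_b;Y_l\,|\,\mathcal H_l)\ge\tfrac r2\log(1/c)-C .$$

The sum in (10) is therefore at least

$$\Bigl\{\frac r2-\frac{C}{\log(1/c)}-o(1)\Bigr\}\log n . \tag{11}$$

Letting $n\to\infty$ and then $c\to0$ proves the first assertion.

*Step 5. The parameter must also be stored.* For the second assertion, consider one more experiment, in which every observation with mark above $c$ has law $\nu$. The quantities in (10) are unchanged. Given $\vartheta$, the unsorted observations are now a sample from $c\nu_\vartheta+(1-c)\nu=P_\vartheta$.

By (2), $\sqrt n$-consistency and dominated convergence, the output $T$ from the sorted sample lies within $n^{-1/2}\log n$ of $\vartheta$ with probability tending to one. If $\vartheta$ were independent of $T$, this event would have probability at most $n^{-s/2+o(1)}$. Fano's inequality therefore gives

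$$\mathcal I(T;\vartheta)\ge\{s/2-o(1)\}\log n .$$

Given $\mathcal H_0$, the observations read after $Z_b$ are independent of $(\vartheta,Z_b)$. Also $\vartheta$ is independent of $\mathcal H_0$. Hence

$$\mathcal I(Z_b;\vartheta|\mathcal H_0)\ge\mathcal I(T;\vartheta|\mathcal H_0)\ge\mathcal I(T;\vartheta).$$

Adding this to (11) completes the proof. ∎

**Proof of Theorem 1.** Pass to a subsequence along which $\log N_n/\log n\to\beta$. Among all further subsequences, and all collections of probes as in the Lemma, choose one for which $r$ is largest. Call that number $m$. By the Lemma, $m\le2\beta$, and $m+s\le2\beta$ in case (b).

Let $V$ be spanned by $1,u^1,\ldots,u^m$, and restrict $n$ to the chosen subsequence. By maximality, *every weak limit point of every probe belongs to $V$*.

Fix a point $\theta$ at which the recursion is order-free. Say that densities $p_n$ have *direction* $f$ if

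$$\sqrt n(\sqrt{p_n}-\sqrt g)\to\tfrac12f\sqrt g\quad\text{in }L^2,\qquad g=g(\cdot|\theta).$$

Take two such sequences, with directions $f_0$ and $f_1$, where $f_1-f_0$ is orthogonal to $V\cap L^2(P_\theta)$. We claim that, for each $F$, the expectations of $\xi_n$ under the two sequences differ by $o(1)$.

Choose bounded mean-zero functions $f_0',f_1'$ within $\eta$ of $f_0,f_1$ in $L^2(P_\theta)$, and put

$$Q_{n,\lambda}=\bigl[1+n^{-1/2}\{f_0'+\lambda(f_1'-f_0')\}\bigr]P_\theta,\qquad0\le\lambda\le1 .$$

Squared Hellinger distance is subadditive over products. Replacing the two sequences by $Q_{n,0}$ and $Q_{n,1}$ therefore changes each expectation by at most $\eta+o(1)$.

Under any product law, $\xi_n$ and $\phi_n$ have the same mean. With $u_{n,\lambda}$ defined by (5) under $Q_{n,\lambda}$, direct differentiation gives

$$\frac{d}{d\lambda}E_{Q_{n,\lambda}}\phi_n=\int u_{n,\lambda}\,(f_1'-f_0')\,dP_\theta .$$

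By the mean value theorem, the difference between the expectations at $\lambda=1$ and $\lambda=0$ equals this integral at some $\lambda_n$. The distributions $Q_{n,\lambda_n}$ define a probe. Its weak limit points lie in $V\cap L^2(P_\theta)$ and have norm at most one, so the integral is at most $2\eta+o(1)$ in modulus. Since $\eta$ is arbitrary, the claim follows.

Now suppose that $T_n$ is also regular at $\theta$. The densities $g(\cdot|\theta+h/\sqrt n)$ have direction $h^TS$. The densities proportional to

$$g(y|\theta)\big/\bigl[1+\exp\{-2h^TS_V(y)/\sqrt n\}\bigr]$$

have direction $h^TS_V$ (van der Vaart, 1998, Example 25.16). They form a locally asymptotically Normal family with information $J_V(\theta)$. By the claim, $\sqrt n(T_n-\theta)-h$ tends in law to $L_\theta$ in this second family too.

If $J_V(\theta)h=0$ for some $h\ne0$, then $L_\theta$ would be invariant under translation by $h$, which is impossible. Thus $J_V(\theta)$ is nonsingular.

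The convolution theorem of Hájek (1970) states that, in a locally asymptotically Normal family with nonsingular information $J$, the limit law of a regular estimator has $N(0,J^{-1})$ as a convolution factor. Applied to the second family, it gives (3). ∎

**Proof of Theorem 2.** For $2^k\le n<2^{k+1}$, define $t^{(k)}$ by rounding each coordinate of $t$ towards zero to a multiple of $1/k$ when $|t|\le k$, and putting $t^{(k)}=0$ otherwise. By Dini's theorem, $E_\theta|t^{(k)}-t|^2\to0$ uniformly on $\bar\Theta$.

Hence $M_k(\theta)=E_\theta t^{(k)}$ and its derivative $E_\theta t^{(k)}S^T$ converge uniformly to $M$ and $D$. In particular $D$ and $W$ are continuous, and $D$ is the derivative of $M$. By compactness and convexity, $|M_k(\theta)-M_k(\theta')|/|\theta-\theta'|$ is bounded away from zero and infinity for large $k$.

Accumulate the integer vector $x=k\sum_it^{(k)}(y_i)$, which requires $n^{m+o(1)}$ states, and put $\bar t=x/(nk)$. Let $\tilde\theta$ minimize $|\bar t-M_k(\cdot)|$ over $\bar\Theta$, and report

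$$T_n=\tilde\theta+(J_V^{-1}D^TW^{-1})(\tilde\theta)\,\{\bar t-M_k(\tilde\theta)\}.$$

We have $\tilde\theta-\theta=O_p(n^{-1/2})$. A first-order expansion of $M_k$ then gives

$$\sqrt n(T_n-\theta)=J_V^{-1}n^{-1/2}\sum_iS_V(y_i)+o_p(1).$$

Regularity and the stated limit follow by Le Cam's third lemma. This proves the last assertion.

To save memory we keep $x$ only modulo a lattice, in the spirit of Körner and Marton (1979). Put $\delta=k2^{-k/2}$, and let $\mathcal E$ be the $3\delta$-neighbourhood of $M_k(\bar\Theta)$. Its volume is $O(\delta^{m-s})$. Define $\rho$ by $\rho^m=k^2\delta^{m-s}$, so that $\rho\ge\delta$ for large $k$.

Let $\Gamma$ be obtained from $\rho\mathbf Z^m$ by a uniformly random orthogonal map and an independent dilation, uniform on $[1,2]$. The image of $\rho v$, for $v\ne0$, has density $O(|z|^{-m})$ on the shell $\rho|v|\le|z|\le2\rho|v|$. Each $z$ lies in $O(|z|^m/\rho^m)$ such shells. The expected number of nonzero points of $\Gamma$ in any set is therefore $O(\rho^{-m})$ times its volume.

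By Fubini's theorem we can fix $\Gamma$, depending only on $k$, so that

$$\Theta_k=\{\theta:\ M_k(\theta)+\gamma\in\mathcal E\ \text{ for some }\gamma\in\Gamma\setminus\{0\}\}$$

has measure $O(k^{-2})$. By the Borel–Cantelli lemma, almost every $\theta$ belongs to only finitely many $\Theta_k$.

Round the $m$ orthogonal basis vectors of $nk\Gamma$ to integer vectors, and let $\Lambda$ be the lattice they generate. These vectors have length of order $nk\rho\ge k^2\sqrt n$. Hence $\Lambda$ has index

$$O((nk\rho)^m)=n^{(m+s)/2+o(1)}$$

in $\mathbf Z^m$. Moreover, if $\lambda\in\Lambda\setminus\{0\}$ and $|\lambda|=O(nk)$, then $\lambda/(nk)$ is within $O(1/(nk\rho))=o(\delta)$ of a nonzero point of $\Gamma$.

The recursion stores $x$ modulo $\Lambda$, which does not depend on the ordering. At the end it looks for a member $x'$ of this coset with $x'/(nk)$ within $\delta$ of $M_k(\bar\Theta)$, and computes $T_n$ from $x'$. If there is no unique such member, it reports a fixed value.

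With probability tending to one, $|\bar t-M_k(\theta)|\le\delta$, and then $x$ itself qualifies. A second qualifying member would imply that $\theta\in\Theta_k$. Thus, at almost every $\theta$, the vector $x$ is recovered with probability tending to one. ∎

**Proof of Theorem 3.** Near each point of $\bar\Theta$, a simple function approximating the score has a mean that is one-to-one, with derivative of rank $s$. Any two distinct points are separated by the mean of an indicator. By compactness, finitely many simple functions together have a mean that is one-to-one, with derivative of rank $s$, on all of $\bar\Theta$.

Their totals over the first $n_0=\lceil\log n\rceil$ observations require $n^{o(1)}$ states. They yield an estimate $\tilde\theta$ with error $O_p(n_0^{-1/2})$.

Let $v$ be $S(\cdot,\tilde\theta)$, truncated and rounded as above with $k=\lceil n_0^{1/4}\rceil$. Accumulate $v$ over the remaining observations. This needs $n^{s+o(1)}$ states in all.

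Let $\mathcal U$ be the ball of radius $n_0^{-1/3}$ about $\tilde\theta$. Since $|v|\le k$, $kn_0^{-1/3}\to0$, and $S\sqrt g$ is continuous in $L^2$,

$$\sup_{\theta'\in\mathcal U}\bigl\|v\sqrt{g(\cdot|\theta')}-S(\cdot,\theta)\sqrt{g(\cdot|\theta)}\bigr\|_2\to0$$

in probability. Hence $E_\theta|v-S|^2\to0$, and the derivative of $\theta'\mapsto E_{\theta'}v$ tends to $I(\theta)$ uniformly on $\mathcal U$.

With probability tending to one, the equation $E_{\theta'}v=\bar v$, where $\bar v$ is the accumulated average, therefore has a unique root $T_n$ in $\mathcal U$. It satisfies

$$\sqrt n(T_n-\theta)=I(\theta)^{-1}n^{-1/2}\sum_iS(y_i,\theta)+o_p(1).\qquad∎$$

**Proof of the Corollary.** We may suppose that $\beta<\infty$. Efficiency and (3) force $J_V(\theta)=I(\theta)$, so the components of $S(\cdot,\theta)$ belong to $V$ for almost every $\theta$.

A finite-dimensional space is closed under almost everywhere convergence. Thus $V$ contains all the scores and, on taking limits of Riemann sums along paths, all the log-likelihood ratios. Hence $m\ge m^*$, and both lower bounds follow from Theorem 1.

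For attainment, let $V$ be spanned by the log-likelihood ratios and the constants. Its members are bounded, by (C3). If $M(\theta)=M(\theta')$, then $\log\{g(\cdot|\theta)/g(\cdot|\theta')\}$ has the same mean under both distributions, which forces them to coincide. The scores lie in $V$, so $D$ has rank $s$ and $J_V=I$. Theorem 2 now applies. ∎

## 5. DISCUSSION

An efficient recursion usually evaluates the score at its current estimate. In effect it uses the early observations to decide which functions of the later ones are worth adding up. Theorem 1 says that an order-free recursion cannot profit from such a choice. Outside curved exponential families one must therefore give up efficiency, logarithmic memory, or indifference to the ordering. When the records can be shuffled beforehand, the last is the natural one to give up.

Several restrictions should be kept in mind. The results are asymptotic for a fixed model, they concern deterministic rules, and they take no account of computing time. Theorem 2 matches Theorem 1 only for moments that identify the parameter globally.

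Two questions remain about the constant. Without (C3), our bounds on the exponent for order-free efficiency are $m^*/2$ and, when Theorem 2 applies, $(m^*+s)/2$. If efficiency is required at every $\theta$, rather than almost every $\theta$, then under (C2) and (C3) the exponent lies between $(m^*+s)/2$ and $m^*$. We have not determined its value in either case.
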